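\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{notn}{Notation}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}

\title{Counting the best fits in $p$-adic linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A hyperplane that minimises the sum of $p$-adic residuals on $k$ data points with $n$ features passes through $n+1$ of the points. There are therefore at most $\binom{k}{n+1}$ best fits. Baker, McCallum and Pattinson, who proved this, asked whether the bound is tight and what can be said for a given prime.

We show that it is asymptotically tight for every fixed prime, including $p=2$, and every $n\ge1$. There are datasets on which $(1-o(1))\binom{k}{n+1}$ different hyperplanes have exactly the same, globally minimal, loss. The same holds for polynomial regression in one variable.

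For a fixed prime, however, the bound is attained only finitely often. Equality forces the inputs to define a maximum distance separable code over $\F_p$, so that $k\le\max(p+1,n+2)$. For lines, equality is possible if and only if $k\le p$.
\end{abstract}
\keywords{machine learning, $p$-adic regression, extremal configurations}
\maketitle

\section{Introduction}

A fitted model is often used to explain a dataset, and not only to predict from it. This is harder to justify if many other models fit equally well. Ordinary least squares has a unique solution on non-degenerate data. When residuals are measured $p$-adically there can be ties, and we would like to know how many.

Baker, McCallum and Pattinson \cite{BMP} proved that a $p$-adic best fit with $n$ features passes through at least $n+1$ of the $k$ data points. This leaves at most $\binom{k}{n+1}$ candidates. If $p$ is large compared with the data, all non-zero residuals have absolute value $1$, and every candidate can be optimal.

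A small prime looks very different. No three rationals are $2$-adically equidistant, and a large set of rationals has distances on many scales. The loss of a candidate is a sum of powers of $p$, and a tie requires two such sums to be exactly equal. One might expect a fixed prime to rule out at least a fixed proportion of the candidates.

We prove that it does not. For any $p$ and $n$, almost all the candidates can be optimal at once (Theorem~\ref{main}). On a large dataset they cannot all be optimal: at least a proportion $(1-o(1))/(2k)$ of the binomial bound is always lost (Theorem~\ref{small}).

\subsection{Structure of the paper}

Section~\ref{overview} collects two facts about sums of $p$-adic distances. Section~\ref{ties} states the counting problem, gives a first example, and describes how best fits respond to small changes in the data. The main construction is in Section~\ref{counting}, and Section~\ref{poly} applies it to polynomial approximation. Section~\ref{limits} studies when the bound holds with equality. We end with some open problems.

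The questions treated here come from the open problems of \cite{BMP}. That paper asks whether the binomial bound is the tightest possible, whether the number of best fits can be bounded for a given $p$, and whether a polynomial can have several residual polynomials. The earlier examples of ties in fixed dimension that we know of are small. Baker and Moll\'a-Aliod \cite{BM} give five points with four optimal lines for $p=2$. Lezeau, Fam, Monod and Ren \cite[Example 71]{LFMR} give three points with three optimal lines for the squared $3$-adic loss.

One step of our construction adds data points to confine the optimum to a prescribed finite set. This idea is the forcing method of Baker \cite{Baker}, which was extended to all primes by Mihara \cite{Mihara} and developed further in \cite{Signed}. Those papers prove NP-hardness, with a growing number of features and with most of the data devoted to forcing. Here the dimension is fixed, the added points must be a vanishing fraction of the data, and they must also make unequal losses equal. Our result on equality uses Ball's theorem on maximum distance separable codes \cite{Ball}.

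\section{A brief overview of $p$-adic distance sums}\label{overview}

Fix a prime $p$ and an integer $n\ge1$. Implied constants depend only on $p$ and $n$ unless we say otherwise. We write $|x|$ for the $p$-adic absolute value, with $|p|=1/p$, and call a rational $x$ \emph{integral} if $|x|\le1$. Congruences are taken in the ring of integral rationals. We often use the fact that $|x+y|=|x|$ when $|y|<|x|$.

Distance sums can be compared by counting points in balls. For a finite list of rationals $z_i$, put $\nu(t,r)=\#\{i:|z_i-t|\le r\}$. The balls of radius $r$ about $0$ and $t$ coincide when $r\ge|t|$, so
\begin{equation}\label{layers}
\sum_i|z_i-t|-\sum_i|z_i|=\int_0^{|t|}\bigl(\nu(0,r)-\nu(t,r)\bigr)\,dr .
\end{equation}
When $r<|t|$, every $z_i$ counted by $\nu(t,r)$ has $|z_i|=|t|$.

A \emph{grid} is a set $S$ obtained by multiplying a complete system of integral residues modulo $p^\ell$ by a non-zero rational $\lambda$. Its \emph{mesh} is $|\lambda|p^{-\ell}$. Distinct elements are further apart than the mesh, and moving elements by at most the mesh gives another grid with the same $\lambda$ and $\ell$. There is a number $E$, depending only on $|\lambda|$ and $\ell$, such that
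\begin{equation}\label{grid}
\sum_{s\in S}|z-s|\ge E+\operatorname{dist}(z,S),
\qquad\text{with equality if }|z|\le|\lambda| .
\end{equation}
To see this, let $E$ be the sum of the distances from one element of $S$ to the others. If $|z|\le|\lambda|$, exactly one element lies within the mesh of $z$, and the multiset of distances to the others depends only on $|\lambda|$ and $\ell$. If $|z|>|\lambda|$, every term on the left equals $|z|$, which exceeds every term of $E$.

\section{Ties in $p$-adic linear regression}\label{ties}

A \emph{dataset} is a finite list of points $(X_i,y_i)\in\Q^n\times\Q$ whose inputs $X_i$ affinely span $\Q^n$. The \emph{loss} of an affine function $F:\Q^n\to\Q$ is
\[
L(F)=\sum_i|y_i-F(X_i)| .
\]
A \emph{best fit} is an affine function of least loss.

\begin{problem}
For $k\ge n+1$, find the largest number $N(k)=N_{p,n}(k)$ of distinct best fits that a dataset of $k$ points can have.
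\end{problem}

\begin{notn}
A \emph{contact} of $F$ is a data point with $F(X_i)=y_i$. A \emph{candidate} is an affine function having $n+1$ contacts with affinely independent inputs. In a \emph{weighted} dataset the $i$th term of the loss is multiplied by a weight $\omega_i>0$. Weights occur only in intermediate steps.

\emph{Polynomial regression} is the case $X_i=(x_i,x_i^2,\dots,x_i^n)$. We then write the points as $(x_i,y_i)$ and identify affine functions with polynomials of degree at most $n$. We write $\|G\|$ for the largest absolute value of a coefficient of $G$.
\end{notn}

In \cite{BMP}, equal inputs are required to have equal outputs. Our upper bounds do not need this condition, and our final examples satisfy it.

\subsection{The binomial bound}

The following is the descent argument of \cite[Theorem 1]{BMP}, stated in the term-by-term form that we need.

\begin{lemma}\label{descent}
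For any weighted dataset and any affine function $G$, there is a candidate $F$ with $|y_i-F(X_i)|\le|y_i-G(X_i)|$ for all $i$. In particular,
\begin{equation}\label{drop}
L(G)\ge L(F)+\sum_{i\text{ a contact of }F}\omega_i|(G-F)(X_i)| .
\end{equation}
\end{lemma}

\begin{proof}
If $G$ is not a candidate, choose a non-zero affine $\phi$ that vanishes at the inputs of its contacts. Among the numbers $(y_i-G(X_i))/\phi(X_i)$ with $\phi(X_i)\ne0$, let $\alpha$ have least absolute value. Then $|\alpha\phi(X_i)|\le|y_i-G(X_i)|$ for all $i$. Passing to $G+\alpha\phi$ therefore increases no residual in absolute value, and it adds a contact outside the affine span of the old ones. Repeat until a candidate is reached.
\end{proof}

It follows that best fits exist and are all candidates. Hence $N(k)\le\binom{k}{n+1}$.

\subsection{A parabola with many best lines}

Take $n=1$, $k=p^\ell$ with $\ell\ge1$, and the points $(x,x^2)$ for $0\le x<k$. By \eqref{grid}, the line through the points at $a$ and $b$ has loss
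\[
\sum_x|x-a||x-b|=2E-k+\sum_x(1-|x-a|)(1-|x-b|).
\]
The last sum is non-negative, and vanishes exactly when $a\not\equiv b\pmod p$. There are thus $(1-1/p)k^2/2$ best lines. This already excludes any bound in terms of $p$ alone. It also suggests that pairs of nearby points must always cost a fixed proportion of the candidates. Section~\ref{counting} shows that this suggestion is false.

\subsection{Small perturbations}

We will repeatedly replace a point by a small cluster. The new problem then separates into one local problem for each old best fit.

\begin{lemma}\label{local}
Let $D$ be a weighted dataset for polynomial regression, and let $\theta>0$ be sufficiently small. Form $D'$ by replacing each point of $D$ with a finite cluster of the same total weight, moving each coordinate by at most $\theta$. For a best fit $F$ of $D$, let $L'_F$ be the loss on the clusters that replace the contacts of $F$.

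Then the best fits of $D'$ are exactly the polynomials $G$ that occur in a pair $(F,G)$ minimising $L'_F(G)$. For such a pair, $G$ has no contacts outside those clusters.
\end{lemma}

\begin{proof}
Implied constants in this proof depend on $D$. Let $L$ and $L'$ be the two losses, and put $L_0=\min L$. Suppose that $F$ is a best fit of $D$ and $\|G-F\|=O(\theta)$. The non-zero residuals of $F$ then keep their absolute values when we pass to $G$ and $D'$, so
\begin{equation}\label{split}
L'(G)=L_0+L'_F(G).
\end{equation}
It suffices to show that $\|G-F\|=O(\theta)$ for every minimising pair, and that every best fit $G$ of $D'$ is within $O(\theta)$ of a best fit $F$ of $D$.

For a minimising pair, $L'_F(G)\le L'_F(F)=O(\theta)$. Each cluster in $L'_F$ therefore has a point where the residual of $G$ is $O(\theta)$. Interpolating at such points, in $n+1$ clusters that come from distinct abscissae, gives $\|G-F\|=O(\theta)$.

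Now let $G$ be a best fit of $D'$. By \eqref{split}, $L'(G)\le L_0+O(\theta)$. The same interpolation gives $\|G\|=O(1)$, and hence $L(G)\le L_0+O(\theta)$. Apply Lemma~\ref{descent} to $G$ and $D$. There are finitely many candidates, so for small $\theta$ the resulting $F$ is a best fit. The sum in \eqref{drop} is then $O(\theta)$, which gives $\|G-F\|=O(\theta)$.
\end{proof}

\section{Hyperplane Counting Theorem}\label{counting}

\begin{thm}\label{main}
For every prime $p$ and every $n\ge1$,
\[
N(k)=\left(1-O\!\left(\frac{\log\log k}{\log k}\right)\right)\binom{k}{n+1}
\qquad(k\to\infty).
\]
There is also a $\delta=\delta(p,n)>0$ such that $N(k)\ge(1-k^{-\delta})\binom{k}{n+1}$ for infinitely many $k$. Both lower bounds are achieved by polynomial regression on integer points with distinct abscissae.
\end{thm}

We work with polynomial regression throughout this section. The proof has three stages. We first build a dataset on which most candidates cannot be improved by changing only their constant term. We then add distant points of small total weight, which control the other coefficients and make the losses equal. Finally we split each original point into many, so that the added points become a negligible part of an unweighted dataset.

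\subsection{Fixing the constant term}

A \emph{seed} is a dataset of $K>n+1$ points, together with a non-empty family $\T$ of polynomials of degree at most $n$, called \emph{targets}, such that:
\begin{enumerate}
\item[(S1)] each target has exactly $n+1$ contacts, with distinct abscissae;
\item[(S2)] $L(F+t)>L(F)$ for each target $F$ and each rational $t\ne0$;
\item[(S3)] distinct targets have distinct coefficients of $x^n$.
\end{enumerate}
The seed is \emph{bounded by $H$} if $K\le H$ and all coordinates are integers between $0$ and $H$.

Our seeds come from the graph of $x^{n+1}$ over a finite Cantor set. On such a set, the values of a polynomial with all its roots in the set are most concentrated around zero.

\begin{lemma}\label{cantor}
Let $2^m>n+1$. There is a set $C$ of $2^m$ positive integers, each at most $2^{O(m)}$, whose $(n+1)$-subsets have distinct sums and which has the following property. Let $A\subset C$ have $n+1$ elements, put $f(x)=\prod_{a\in A}(x-a)$, and let $\rho$ be the least distance between distinct values of $f$ on $C$. Then
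\[
\sum_{x\in C}|f(x)-t|\ge\sum_{x\in C}|f(x)|+\rho
\qquad\text{whenever }|t|\ge\rho .
\]
\end{lemma}

\begin{proof}
Let $\beta$ be the least power of $p$ greater than $n+1$. For each word $w=(w_0,\dots,w_{m-1})\in\{0,1\}^m$ choose a positive integer
\[
x_w\equiv\sum_{i=0}^{m-1}w_i\beta^i\pmod{\beta^m}.
\]
Choose these one at a time, keeping the sums of $j$-subsets distinct for each $j\le n+1$. Each choice must avoid only $2^{O(m)}$ values, so we can take $x_w\le2^{O(m)}$. Let $C$ be the set of all $x_w$.

A \emph{block of level $i$} consists of the $x_w$ with $w_0,\dots,w_{i-1}$ prescribed. For $i<m$ it has two halves. Elements of opposite halves differ by $\pm\beta^i$ modulo $\beta^{i+1}$, with a sign that depends only on the halves. Any two blocks of the same level are therefore isometric, and the isometry can send any given point to any given point.

Call a maximal block disjoint from $A$ a \emph{gap}. The gaps partition $C\setminus A$. A gap $U$ is one half of a block of some level $i$, and the other half $U'$ contains $\mu$ elements of $A$, where $1\le\mu\le n+1$. The product of $|x-a|$ over $a\in A\setminus U'$ has a constant value $\Pi$ on $U\cup U'$. Put
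\[
\lambda=|\beta|^i,\qquad \kappa=|\mu|\lambda^{\mu-1}\Pi .
\]
We have
\begin{equation}\label{decrease}
|f|=\lambda^\mu\Pi\ \text{ on }U,\qquad |f|<\lambda^\mu\Pi\ \text{ on }U'.
\end{equation}
Since $\mu<\beta$, we have $|\beta|<|\mu|$ and $|\beta|^{\mu-1}\le|\mu|$. For $a\in A\cap U'$ and $x\in U'$ it follows that
\begin{equation}\label{near}
|f(x)|\le|x-a|\,(|\beta|\lambda)^{\mu-1}\Pi\le\kappa|x-a| .
\end{equation}
Now write $A=\{a_0,\dots,a_n\}$ and take distinct $x,x'\in U$. Telescoping gives
\[
\frac{\beta^i\,(f(x)-f(x'))}{(x-x')f(x)}
=\sum_{j=0}^n\frac{\beta^i}{x-a_j}\prod_{l>j}\frac{x'-a_l}{x-a_l}
\equiv\pm\mu\pmod\beta .
\]
Indeed, each ratio in the product is $1$ modulo $\beta$. The factor $\beta^i/(x-a_j)$ is $\pm1$ modulo $\beta$, with a common sign, when $a_j\in U'$, and is $0$ modulo $\beta$ otherwise. Hence
\begin{equation}\label{far}
|f(x)-f(x')|=\kappa|x-x'|\qquad(x,x'\in U).
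\end{equation}

Apply \eqref{layers} to the list of values $f(x)$, $x\in C$, and let $r<|t|$. Suppose that a gap $U$ contains a point counted by $\nu(t,r)$. By \eqref{far}, all such points of $U$ lie within $r/\kappa$ of that one. By isometry, $U'$ has at least as many points within $r/\kappa$ of a chosen $a\in A\cap U'$. By \eqref{near}, these are all counted by $\nu(0,r)$.

The blocks $U'$ obtained from different such gaps are disjoint. Otherwise one would properly contain another, say $U_2'\subsetneq U_1'$. Then $U_2\subset U_1'$, which contradicts \eqref{decrease} because $|f|=|t|$ on both $U_1$ and $U_2$. We conclude that $\nu(t,r)\le\nu(0,r)$.

If $r<\rho\le|t|$, then $\nu(0,r)=n+1$, and the points counted by $\nu(t,r)$ share one non-zero value $v$ of $f$. There cannot be $n+1$ of them: they would be the roots of $f-v$, and so would have the same sum as $A$. The integrand in \eqref{layers} is therefore at least $1$ on $(0,\rho)$.
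\end{proof}

To reach every large $k$, we also need seeds whose sizes are not powers of two. We obtain them by placing $q$ points above each element of $C$.

\begin{lemma}\label{seed}
Let $2^m>n+1$ and $1\le q\le p2^m$. There is a seed with $K=2^mq$ points and $\binom{2^m}{n+1}q^{n+1}$ targets, bounded by $H=2^{O(m2^m)}$. If $q=1$ we can take $H=2^{O(m)}$.
\end{lemma}

\begin{proof}
Take $C$ from Lemma~\ref{cantor}, and let $d$ be a sufficiently large constant multiple of $m$. If $x$ is the $j$th element of $C$, where $1\le j\le2^m$, put $\varepsilon_x=p^{dj}$. The points of the seed are
\[
(x,\ x^{n+1}+\varepsilon_xs),\qquad x\in C,\quad 0\le s<q .
\]
They satisfy the stated bounds.

Choose an $(n+1)$-subset $A\subset C$ and an integer $0\le s_a<q$ for each $a\in A$. Let $f$ and $\rho$ be as in Lemma~\ref{cantor}, and let $G$ be the polynomial of degree at most $n$ with $G(a)=\varepsilon_as_a$ on $A$. The corresponding target is $F=x^{n+1}-f+G$. Its residuals are
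\[
f(x)+\varepsilon_xs-G(x).
\]
By interpolation, $|\varepsilon_xs-G(x)|\le\theta$ for some $\theta=2^{O(m)}p^{-d}$. Since $\rho\ge2^{-O(m)}$, we may assume that $2^{m+1}\theta<\rho$. The residuals above $C\setminus A$ then have absolute value at least $\rho$. Those above $a\in A$ are the numbers $\varepsilon_a(s-s_a)$. This proves (S1).

If $|t|\ge\rho$, Lemma~\ref{cantor} gives $L(F+t)-L(F)\ge q(\rho-2^{m+1}\theta)>0$. If $0<|t|<\rho$, only the residuals above $A$ can change in absolute value, and we apply \eqref{layers} to those.

Since $p^d\ge q$, non-zero residuals above different elements of $A$ have different absolute values. For $r<|t|$, the residuals counted by $\nu(t,r)$ thus lie above a single $a$. Consecutive integers are distributed among residue classes with counts that differ by at most one. So this $a$ contributes at most one more to $\nu(t,r)$ than to $\nu(0,r)$. Each of the other $n\ge1$ elements of $A$ contributes at least one to $\nu(0,r)$. Hence $\nu(t,r)\le\nu(0,r)$. For small $r$ we have $\nu(t,r)\le1<n+1\le\nu(0,r)$, and (S2) follows.

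The coefficient of $x^n$ in $F$ is
\[
\sum_{a\in A}a+\sum_{a\in A}\frac{\varepsilon_as_a}{f'(a)} .
\]
For different sets $A$, the first sums are at distance at least $2^{-O(m)}$, while the second sums have absolute value at most $2^{O(m)}p^{-d}$. For a fixed $A$, suppose that two choices of $(s_a)$ first differ at the $j$th element of $C$. That term changes by at least $p^{-dj}/q$, and the later terms by at most $2^{O(m)}p^{-d(j+1)}$. For our choice of $d$ the coefficients differ in both cases, which proves (S3).
\end{proof}

\subsection{Making the losses equal}

\begin{lemma}\label{level}
Take a seed bounded by $H$, and give its points weight $1$. There is an integer $h_0\ge1$ with $p^{h_0}\le H^{O(1)}$ for which the following holds. We can add auxiliary points, each of weight $p^{-h_0}$ and of total weight at most $1$, so that the best fits are exactly the targets and no target passes through an auxiliary point.
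\end{lemma}

\begin{proof}
Call a rational \emph{moderate} if its numerator and denominator are at most $H^{O(1)}$ in ordinary size. A non-zero moderate number has absolute value between $H^{-O(1)}$ and $H^{O(1)}$. There are at most $H^{n+1}$ targets, and their coefficients and residuals are moderate. Let $c_F$ be the coefficient of $x^n$ in the target $F$. Throughout the proof, $L$ is the loss on the seed alone.

\medskip\noindent\emph{Step 1: grids that single out the targets.}
Any set of $H^{O(1)}$ moderate numbers extends to a grid of $H^{O(1)}$ moderate numbers, and the grid can avoid $H^{O(1)}$ other prescribed values. To do this, choose $\lambda$ and $\ell$ so that the given numbers divided by $\lambda$ are integral and incongruent modulo $p^\ell$. Then represent each unused class by its least admissible positive integer.

For $1\le i\le n+1$ put $t_i=i$, and choose such a grid $S_i$ containing all the numbers $c_Ft_i^n$. Let $\Gamma$ be the set of polynomials $G$ of degree at most $n$ with $G(t_i)\in S_i$ for these $i$. It has $H^{O(1)}$ members, including every $c_Fx^n$. Two members agree at no more than $n$ points. There is therefore an integer $t_{n+2}$, with $n+1<t_{n+2}\le H^{O(1)}$, at which all members take different values. Choose a grid $S_{n+2}$ as above, containing all the numbers $c_Ft_{n+2}^n$ and the value at $t_{n+2}$ of no other member of $\Gamma$.

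Lagrange's formula at consecutive integers gives moderate integers $\kappa_i$ with $G(t_{n+2})=\sum_{i\le n+1}\kappa_iG(t_i)$ for all $G$ of degree at most $n$. For $s\in S_1\times\dots\times S_{n+2}$ put $\Delta(s)=s_{n+2}-\sum_{i\le n+1}\kappa_is_i$. Every such $G$ satisfies
\begin{equation}\label{defect}
\max_i|G(t_i)-s_i|\ge|\Delta(s)| .
\end{equation}
By construction, $\Delta$ vanishes only on the \emph{target tuples} $(c_Ft_i^n)_i$. Its values are moderate. We can thus fix $\sigma\ge H^{-O(1)}$ which is smaller than the mesh of every $S_i$, and smaller than $|\Delta(s)|$ for every other tuple $s$.

\medskip\noindent\emph{Step 2: placing the grids far away.}
Let $W\ge1$ be a power of $p$ and put $\tau=1/W$, so that $|\tau|=W$. We will impose a bounded number of lower bounds on $W$, each of size $H^{O(1)}$. We take the least $W$ that meets them.

Write $\widetilde G(x)=\tau^{-n}G(\tau x)$. For every target, $|\widetilde F(t_i)-c_Ft_i^n|\le H^{O(1)}/W$, and we require this to be less than $\sigma$. Replace each element $c_Ft_i^n$ of $S_i$ by $\widetilde F(t_i)$. The sets are still grids, the target tuples are now $(\widetilde F(t_i))_i$, and all other tuples still have $|\Delta(s)|>\sigma$.

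The loss on the points $(\tau t_i,\tau^ns)$, where $1\le i\le n+2$ and $s\in S_i$, is
\[
\Phi(G)=W^n\sum_i\sum_{s\in S_i}|\widetilde G(t_i)-s| .
\]
By \eqref{grid} it has the same value $\Phi_0$ at every target. For arbitrary $G$, choose $s_i\in S_i$ nearest to $\widetilde G(t_i)$. By \eqref{grid} and \eqref{defect}, one of the following holds.
\begin{enumerate}
\item[(a)] The tuple $s$ is not a target tuple, and $\Phi(G)\ge\Phi_0+W^n\sigma$.
\item[(b)] It is the tuple of a target $F$, and $\Phi(G)\ge\Phi_0+Z$, where
\[
Z=\sum_{i=1}^{n+2}|(G-F)(\tau t_i)| .
\]
\end{enumerate}

\medskip\noindent\emph{Step 3: exact ties.}
We charge each target the losses of all the others. Put
\[
\Lambda=\sum_{F\in\T}L(F),\qquad T=(\#\T-1)(K-n-1).
\]
Take $2T+1$ copies of each point from Step 2. Give them all the weight $\omega$, the largest power of $p$ for which their total weight is at most $1$. Note that $\omega\ge H^{-O(1)}$ and that $\omega$ does not depend on $W$.

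For a target $F$, the other targets have exactly $T$ non-zero residuals on the seed between them. Multiplying these by a power of $p$ gives non-zero moderate numbers $e_{F,1},\dots,e_{F,T}$ with
\[
\omega\sum_{j=1}^T|e_{F,j}|=\Lambda-L(F).
\]
Add these numbers to the ordinates of $T$ of the copies of $(\tau t_1,F(\tau t_1))$. Do this for every target, and require that $W^n\sigma>|e_{F,j}|$ for all $F$ and $j$. Let $\Psi$ be the total loss on the seed and these auxiliary points, and put
\[
\Psi_0=\omega(2T+1)\Phi_0+\Lambda .
\]

In case (a), the triangle inequality gives
\[
\Psi(G)\ge\omega(2T+1)(\Phi_0+W^n\sigma)-(\#\T)\Lambda ,
\]
and we require $W$ to be large enough that this exceeds $\Psi_0$.

Now consider case (b). For a target $F'\ne F$, the choice of $s_1$ gives
\[
|(G-F')(\tau t_1)|\ge W^n|\widetilde F(t_1)-\widetilde{F'}(t_1)|>W^n\sigma .
\]
So moving the copies that belong to $F'$ has no effect on the loss. For those that belong to $F$, put $z=(G-F)(\tau t_1)$ and use $|z-e|-|z|\ge|e|-2Z$. We obtain
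\begin{equation}\label{tie}
\Psi(G)\ge\Psi_0+L(G)-L(F)+\omega Z,
\end{equation}
with equality when $G=F$.

Write $G-F=\sum_jb_jx^j$ and $b=\max_{j\ge1}|b_j|$. The abscissae of the seed are integers, so $L(G)\ge L(F+b_0)-Kb$. Interpolating $\sum_jb_j\tau^jx^j$ at $1,\dots,n+1$ gives $Z\ge|n!|\,Wb$. We require $\omega|n!|\,W\ge K+1$. Then \eqref{tie} gives
\[
\Psi(G)-\Psi_0\ge L(F+b_0)-L(F)+b .
\]
By (S2), this is positive unless $G=F$.

The best fits are therefore exactly the targets. Each has the same number $R=(n+2)(2T+1)-T$ of auxiliary contacts, and $R\omega\le1$.

\medskip\noindent\emph{Step 4: removing the auxiliary contacts.}
Let $\ell$ be least with $p^\ell>(WH)^n$. Replace each auxiliary point $(\xi,y)$ by the points $(\xi,y+\varepsilon s)$, $1\le s\le p^\ell$, each of weight $\omega p^{-\ell}$. Here $\varepsilon\ne0$ is $p$-adically small enough for Lemma~\ref{local}. By \eqref{grid}, the function $V(z)=\sum_{s=1}^{p^\ell}|z-\varepsilon s|$ satisfies $V(z)\ge V(0)-|z|$.

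For a target $F$ and any $G$, let $Y$ be the sum of $|(G-F)(x)|$ over the $n+1$ seed contacts of $F$. Their abscissae are integers at mutual distance at least $1/H$. Interpolation therefore gives $|(G-F)(\xi)|\le(WH)^nY$ at each auxiliary abscissa $\xi$. Summing over the $R$ auxiliary contacts of $F$, we find
\begin{align*}
L'_F(G)&=Y+\omega p^{-\ell}\sum_\xi V\bigl((G-F)(\xi)\bigr)\\
&\ge R\omega p^{-\ell}V(0)+\bigl(1-p^{-\ell}(WH)^n\bigr)Y .
\end{align*}
Thus $L'_F$ has the unique minimiser $F$, and its minimum does not depend on $F$. By Lemma~\ref{local}, the best fits are still the targets. They now have no auxiliary contacts, since $\varepsilon s\ne0$. We take $p^{-h_0}=\omega p^{-\ell}$.
\end{proof}

\subsection{Splitting the points}

\begin{proof}[Proof of Theorem~\ref{main}]
Start with a seed of $K$ points and apply Lemma~\ref{level}. We claim that for all $h\ge h_0$ and $k\ge(K+1)p^h$, there are $k$ integer points with distinct abscissae that have exactly
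\begin{equation}\label{count}
(\#\T)\,p^{h(n+1)}
\end{equation}
best fits.

Replace each seed point $(x,y)$ by the points $(x,y+\varepsilon s)$, $0\le s<p^h$, with $\varepsilon\ne0$ sufficiently small. Replace each auxiliary point by $p^{h-h_0}$ copies of itself. Give every new point weight $p^{-h}$.

For a target $F$, the local loss $L'_F(G)$ is $p^{-h}$ times a sum of $n+1$ grid sums, one at each contact of $F$. The values of $G$ at these contacts can be chosen independently. By \eqref{grid}, the minimum is the same for all targets, and it is attained exactly when $G$ passes through one point of each of the $n+1$ clusters. Lemma~\ref{local} now gives the number of best fits in \eqref{count}, each with exactly $n+1$ contacts. The weights are all equal, so we may replace them by $1$. There are at most $(K+1)p^h$ points.

To bring the number of points up to $k$, let $x_0$ be an abscissa that occurs at least twice. Add a point $(x_0,y_0)$, with $|y_0|$ larger than the minimum loss and than the absolute value of every ordinate. If $|G(x_0)|<|y_0|$, the loss of $G$ increases by exactly $|y_0|$. Otherwise its old loss was already at least $2|y_0|$, which exceeds the new minimum. The best fits and their contacts are therefore unchanged. Repeat as often as needed.

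Next move the abscissae slightly to make them distinct. Each old best fit has exactly $n+1$ contacts, with distinct abscissae, so its local loss vanishes at exactly one polynomial. By Lemma~\ref{local} the number of best fits is preserved. Finally, rescale both axes to clear denominators. This proves the claim.

It remains to choose the parameters in Lemma~\ref{seed}. For large $k$, let $m$ be greatest with $2^m\le c\log k/\log\log k$, where $c>0$ is a small constant. Let $h$ be greatest with $4^mp^h\le k$, and put
\[
q=\left\lfloor\frac{k}{2^mp^h}\right\rfloor-1 .
\]
Then $2^m-1\le q<p2^m$ and $(K+1)p^h\le k$. If $c$ is small enough,
\[
p^{h_0}\le2^{O(m2^m)}\le\sqrt k\le p^h .
\]
Also $Kp^h\ge kq/(q+2)$. The number of best fits is therefore
\begin{equation}\label{ratio}
\binom{2^m}{n+1}(qp^h)^{n+1}\ge\bigl(1-O(2^{-m})\bigr)\binom{k}{n+1},
\end{equation}
which proves the first assertion.

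For the second, take $q=1$, $h=h_0$ and $k=(2^m+1)p^h$, and let $m\to\infty$. Again \eqref{ratio} holds, and now $k\le2^{O(m)}$.
\end{proof}

\section{Polynomial corollary}\label{poly}

Let $P\in\Q[x]$, and let $S\subset\Q$ be a finite set with at least $n+1$ elements. Following \cite{BMP}, call $P-Q$ a \emph{residual polynomial} of $P$ if $Q$ minimises $\sum_{x\in S}|P(x)-Q(x)|$ among polynomials of degree at most $n$. That paper asks whether there can be several for the same prime and the same set. We can say asymptotically how many there can be.

\begin{corollary}
For fixed $p$ and $n$, the largest number of residual polynomials that one polynomial can have on a set of $k$ rationals is $(1-o(1))\binom{k}{n+1}$.
\end{corollary}

\begin{proof}
Residual polynomials correspond bijectively to best fits for the points $(x,P(x))$, $x\in S$. This gives the upper bound. For the lower bound, let $P$ interpolate the $k$ points supplied by Theorem~\ref{main}.
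\end{proof}

\section{Implications and limits of the Hyperplane Counting Theorem}\label{limits}

\subsection{Algorithms}

The brute-force algorithm of \cite{BMP} examines every candidate. By Theorem~\ref{main}, no pruning rule that keeps all best fits can be guaranteed to discard a fixed positive proportion of the candidates, even when $p=2$. An algorithm that lists all best fits must sometimes produce $(1-o(1))\binom{k}{n+1}$ answers. This is not a lower bound for the problem of finding a single best fit.

\subsection{Large primes}

If $n+1\le k\le p$, then $N(k)=\binom{k}{n+1}$. Take polynomial regression on the points $(x,x^{n+1})$, $0\le x<k$. The candidate through the points above $A$ has residuals $\prod_{a\in A}(x-a)$, which have absolute value $1$ for $x\notin A$. All the candidates are distinct and have loss $k-n-1$.

\subsection{Small primes}

Equality is impossible much beyond this range.

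\begin{thm}\label{small}
If $N(k)=\binom{k}{n+1}$, then $k\le\max(p+1,n+2)$. For $n=1$, equality holds if and only if $k\le p$. Moreover, for all $k>n+p$,
\[
N(k)\le\left(1-\frac{k-n-p}{2(k-n)(k-n+1)}\right)\binom{k}{n+1}.
\]
\end{thm}

The obstruction is arithmetic. A distance sum is itself a rational number, and its own $p$-adic digits can reveal the configuration that produced it.

\begin{lemma}\label{rigid}
Give the elements $z$ of a finite non-empty set $Z\subset\Q$ weights $\omega_z$ that are integer powers of $p$. If $\sum_{z'\in Z}\omega_{z'}|z-z'|$ is the same for all $z\in Z$, then all the weights are equal.
\end{lemma}

\begin{proof}
Call a weighted set \emph{uniform} if its weights have a common value $\omega$ and the following holds. There are integers $b_1,\dots,b_g\in\{2,\dots,p\}$ and powers $\lambda_1<\dots<\lambda_g$ of $p$ such that each element has exactly $(b_j-1)b_1\cdots b_{j-1}$ others at distance $\lambda_j$, and none at any other distance. A singleton is uniform with $g=0$.

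Take a uniform set with $\omega$ a power of $p$, and a power $\lambda$ of $p$ greater than its diameter. The number
\[
c=\sum_{z'}\omega\,(\lambda-|z-z'|)
\]
does not depend on $z$. We claim that $c$ and $\lambda$ determine $\omega$, $g$, and all the $b_j$ and $\lambda_j$.

Put $\mu_j=\omega\lambda_j$ for $j\le g$, and $\mu_{g+1}=\omega\lambda$. Then $c=c_1$, where
\[
c_{g+1}=\mu_{g+1},\qquad c_j=\mu_j+b_j(c_{j+1}-\mu_j).
\]
By downward induction, $c_j/\mu_j$ is an integer congruent to $1-b_j$ modulo $p$ for each $j\le g$. It is therefore prime to $p$, so $c_j$ determines $\mu_j$. Since $c_{j+1}\ne\mu_j$, we have $c_j=\mu_j$ exactly when $j=g+1$. Otherwise the residue of $c_j/\mu_j$ determines $b_j$, and hence $c_{j+1}$. Starting from $c$, we thus recover $g$ and every $b_j$ and $\mu_j$. Finally $\omega=\mu_{g+1}/\lambda$, which proves the claim.

We now show by induction on $\#Z$ that $Z$ is uniform. Suppose that it has diameter $\lambda>0$. The relation $|z-z'|<\lambda$ divides it into $b$ classes, where $2\le b\le p$. The points outside a class contribute a constant to the distance sums within it. Each class therefore satisfies the hypothesis, and is uniform.

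The distance sum in $Z$ at a point $z$ equals $\lambda\sum_{z'\in Z}\omega_{z'}-c$, where $c$ is the number attached above to the class of $z$. So all classes have the same $c$. By the claim they have the same weight and the same parameters. Appending $b$ and $\lambda$ to those parameters shows that $Z$ is uniform.
\end{proof}

We also use the following theorem of Ball \cite{Ball}: if $2\le d\le p$, then a set of vectors in $\F_p^d$ in which every $d$-subset is a basis has at most $p+1$ elements.

\begin{proof}[Proof of Theorem~\ref{small}]
Take any dataset of $k$ points, and write $v_i=(X_i,1)\in\Q^{n+1}$. Call an $(n+1)$-subset of indices \emph{good} if it is the complete set of contacts of a best fit. Its vectors then form a basis. Call an $n$-subset $B$ \emph{full} if $B\cup\{i\}$ is good for every $i\notin B$.

Suppose that $B$ is full. Let $\phi(X)$ be the determinant with rows $v_b$, for $b\in B$, and $(X,1)$. The affine functions through the points of $B$ have the form $F_0+z\phi$. Their loss is
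\[
\sum_{i\notin B}|\phi(X_i)|\,|z-z_i|,
\qquad z_i=\frac{y_i-F_0(X_i)}{\phi(X_i)} .
\]
The $z_i$ are distinct and all give the minimum loss. By Lemma~\ref{rigid},
\begin{equation}\label{minors}
|\det(v_B,v_i)|\text{ has the same non-zero value for all }i\notin B .
\end{equation}

We next note a reduction principle. Suppose that all the $d\times d$ determinants formed from $s\ge d$ vectors in $\Q^d$ have the same non-zero absolute value. Use $d$ of the vectors as a basis. By Cramer's rule, all coordinates are then integral and all these determinants have absolute value $1$. Reducing modulo $p$ gives $s$ vectors in $\F_p^d$ of which every $d$ form a basis.

Now suppose that there are $\binom{k}{n+1}$ best fits. Every $(n+1)$-subset must determine a different one, so every such subset is good. Any two subsets are connected by exchanging one element at a time. By \eqref{minors}, all determinants of $n+1$ of the $v_i$ thus have the same non-zero absolute value. For $n=1$ this says that the inputs are equidistant, which forces $k\le p$. The converse was shown in the previous subsection.

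In general we obtain $k$ vectors in $\F_p^{n+1}$ of which every $n+1$ form a basis. These are the columns of a generator matrix of a maximum distance separable code. Suppose that $k\ge n+3$, and make $n+1$ of them the standard basis. Two of the remaining vectors have no zero coordinates, and the $n+1$ ratios of their coordinates are distinct. Hence $n+1\le p-1$; this is a case of Bush's bound \cite{Bush}. Ball's theorem now gives $k\le p+1$.

For the last assertion, return to an arbitrary dataset and fix an $(n-1)$-subset $B'$. Suppose that $B'\cup\{i\}$ is full for $s\ge2$ indices $i$. By \eqref{minors}, $|\det(v_{B'},v_i,v_j)|$ has the same non-zero value for all pairs of these indices. Apply the reduction principle in the two-dimensional quotient of $\Q^{n+1}$ by the span of $v_{B'}$. It gives $s$ pairwise independent vectors in $\F_p^2$, so $s\le p+1$.

By double counting, the proportion of $n$-subsets that are full is at most $(p+1)/(k-n+1)$. Each remaining $n$-subset lies in an $(n+1)$-subset that is not good. The number $M$ of $(n+1)$-subsets that are not good therefore satisfies
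\[
M\ge\frac1{n+1}\binom kn\frac{k-n-p}{k-n+1}
=\frac{k-n-p}{(k-n)(k-n+1)}\binom{k}{n+1}.
\]
A best fit with more than $n+1$ contacts has at least two bases among them, by basis exchange. These subsets are not good, and they determine no other best fit. The number of best fits is thus at most $\binom{k}{n+1}-M/2$.
\end{proof}

\section{Open problems}

The missing proportion $1-N(k)/\binom{k}{n+1}$ is at least $(1-o(1))/(2k)$ and at most $O(\log\log k/\log k)$. What is its true order? Does the power saving in Theorem~\ref{main} hold for every large $k$?

Can the binomial bound be attained when $k=p+1$ and $2\le n\le p-2$?

The polynomials $P$ in Section~\ref{poly} may have degree as large as $k-1$. How many residual polynomials can there be when the degree of $P$ is fixed? For a quadratic approximated by lines, the parabola gives a proportion $1-1/p$.

\section{Conclusion}

The number of best fits in $p$-adic linear regression can be as large as $(1-o(1))\binom{k}{n+1}$ for every fixed prime. Neither the exponent nor the leading constant in the bound of \cite{BMP} can be improved, even for polynomial regression over the integers with $p=2$. A fixed prime does prevent a complete tie on a large dataset, but its effect on the maximum number of best fits is of lower order.

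\end{document}
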